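# Contracting with one expert among exponentially many pretenders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who knows nothing about the data-generating process faces $N$ self-proclaimed experts. Forecasts are costly, so she cannot afford to buy all of them and compare. We study finite decision problems in which the cost of a forecast is known, work is verifiable, and the discount factor is $\delta$. If $(1-\delta)\ln(2N)$ is small, she can commit to a limited-liability contract that pays at most one candidate, never loses more than a small amount, and yields nearly the first-best payoff whenever some candidate is informed and best responds. The other candidates may collude and behave arbitrarily, provided that they cannot forecast better than the informed one or observe his dealings with her.

This condition on $N$ is sharp whenever the default action is optimal under some belief at which foresight is always worth its cost. In such problems, contracts that guarantee a fixed positive wage per forecast can approach the first best only if $(1-\delta)N\to0$. If rivals can see when the informed expert works, limited-liability contracts can approach it only if $(1-\delta)^2N$ stays bounded.

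## 1. Introduction

A large class of empirical tests cannot tell an expert who knows the data-generating process from a strategic pretender. (See Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008), and Shmaya (2008).) Olszewski and Pęski (2011) show that this need not harm a patient decision maker. If she can hire and fire at will, she can offer contracts that give her almost the whole value of an informed expert and cost her almost nothing otherwise.

Their result concerns a single candidate. As they observe, a similar conclusion follows from Hannan's (1957) theorem when forecasts can be seen for free. This leaves open how much contracts can do that statistical methods cannot. The question matters most when there are many candidates. If forecasts are free, the time needed to do as well as the best of $N$ forecasters grows like $\ln N$. If each forecast must be bought, the cost of looking at everyone even once grows like $N$. Pretenders can then destroy the value of expertise without passing any test, simply by being numerous.

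We show that contracts restore the logarithm. In our model, producing a forecast costs $\overline w$. The decision maker knows this cost, observes who works, and can commit to a contract with lotteries. She does not know the process, which is arbitrary, or which candidates are informed, if any. She cannot charge the candidates anything. We assume that one informed candidate approximately best responds to the others. His rivals may collude, know his identity, observe the decision maker's actions, and even obtain the true forecasts for free. They cannot forecast better than he does, and they do not see his communication with her.

Our main result is that, in every finite decision problem, she can safely approach the first-best payoff whenever $(1-\delta)\ln(2N)\to0$. The first-best payoff is net of the cost of just one forecast in each period in which forecasts are useful. Thus, neither finding the expert nor motivating him has an appreciable cost.

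The contract is a contest for a single office. Anyone may submit unpaid recommendations. Those who do well are secretly shortlisted, and a shortlisted candidate who outperforms the incumbent in a trial replaces him. Only the last incumbent is paid. An informed expert can afford to take part because he needs to compete only occasionally, and because true forecasts almost never lose a trial. The main difficulty is that rivals who notice his participation could match his performance and deprive him of the prize. The decision maker therefore uses the recommendations in a way that hides each contestant until he takes office.

Three negative results complete the analysis. They hold when the default action is optimal under some belief at which foresight is always worth its cost. As $\delta\to1$, no limited-liability contract approaches the first best unless $(1-\delta)\ln N\to0$. If every forecast earns at least a fixed positive wage, one needs $(1-\delta)N\to0$, whatever test or learning rule is used. If rivals observe when the informed expert works, $(1-\delta)^2N$ must stay bounded. Exponentially large pools thus require both contingent pay and secrecy.

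Two ingredients come from earlier work. The rule for choosing actions is the dense multiplicative weights algorithm, which Hsu, Roth, and Ullman (2013) use to conceal the influence of any one participant. The principle that undetectable deviations cannot be punished underlies the anti-folk theorems of Green (1980) and Pai, Roth, and Ullman (2014). Section 4.1 discusses the other related literature.

## 2. Model

In each period $t=1,2,\ldots$, a decision maker (she) takes an action $a_t\in A$, and a state $s_t\in S$ is realized. Both sets are finite. Her utility is $u(a_t,s_t)\in[-1,1]$. It is measured relative to a default action $a^0$, so that $u(a^0,s)=0$ for all $s$.

At the start of period $t$, nature draws a *preview* $y_t$ and a *forecast* $p_t\in\Delta S$. Their joint distribution may depend in any measurable way on past previews, forecasts, and states, but on nothing else. Conditional on everything that precedes it, $s_t$ has distribution $p_t$. We call the law $P$ of these variables the *process*.

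There are $N$ candidates. Working for one period costs an informed candidate $\overline w\in(0,1]$. The net value of the forecast in period $t$ is

$$g_t:=\max\Big\{0,\ \max_{a}E^{p_t}u(a,s)-\overline w\Big\}.$$

The preview reveals at least whether $g_t>0$.

An *informed* candidate (he) knows $P$ and observes $y_t$ for free. If he works, he learns $p_t$ in time to advise the decision maker. Otherwise, he learns it at the end of the period. The case $y_t=p_t$ covers an expert who already knows the forecast and bears only the cost of providing it. The general case also covers an expert who must work to find it out. Both interpretations of $\overline w$ appear in Olszewski and Pęski (2011).

**Contracts**

Each period has three stages.

1. The decision maker sends each candidate a private message, which specifies among other things whether he may work.
2. Each candidate $j$ decides whether to work ($e_{jt}=1$) or not ($e_{jt}=0$). He then sends a report from a finite set, which he may do even without working. The decision maker observes the work decisions and the reports.
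3. She takes an action. The action and the state are publicly observed, and she makes payments $w_{jt}$.

A *contract* specifies her messages, actions, and payments as functions of what she has observed. It may use lotteries with finite support, and its payments are bounded by some constant. She is committed to the contract. Except in Section 4.2, all contracts have *limited liability*: $w_{jt}\ge0$.

**Payoffs**

Let $\delta\in(0,1)$ be the common discount factor. Write $\gamma:=1-\delta$ and $d_t:=\gamma\delta^{t-1}$. The payoffs of the decision maker and of an informed candidate $i$ are

$$U:=\sum_t d_t\Big[u(a_t,s_t)-\sum_jw_{jt}\Big],\qquad W:=\sum_t d_t\,[w_{it}-\overline w e_{it}].$$

Present values are always computed with the weights $d_t$. The *weight* of a set of periods $I$ is $d(I):=\sum_{t\in I}d_t$.

**Rivals**

Given an informed candidate $i$, we call all other candidates his *rivals*. We assign them no preferences. They follow an arbitrary, possibly random, joint strategy. It may depend on current and past previews and forecasts, on past actions and states, and on all messages and payments that any of them has received. It may not depend directly on the messages, work decisions, or reports of $i$.

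A *situation* consists of a process $P$, an informed candidate $i$, and a strategy of his rivals.

## 3. Problem

We use the two criteria of Olszewski and Pęski (2011). The first-best payoff is

$$U^*(P):=E\sum_td_tg_t.$$

The decision maker would obtain it by employing a known and honest expert at cost, exactly when his forecast is worth that cost.

A contract is *$\varepsilon$-safe* if $U\ge-\varepsilon$ for every sequence of states, every behavior of the candidates, and every outcome of its lotteries. This protects her when nobody is informed.

In a given situation, a strategy of $i$ is *$\lambda$ incentive compatible* if no other strategy raises $EW$ by more than $\lambda$. A contract is *$\varepsilon$ first best* if it is $\varepsilon$-safe and there is a $\lambda>0$ such that

$$EU\ge U^*(P)-\varepsilon$$

in every situation and for every $\lambda$ incentive compatible strategy.

Rivals may themselves be informed. The guarantee therefore applies to every Nash equilibrium among any positive number of informed candidates, including collusive equilibria, whatever the remaining candidates do.

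## 4. Many candidates

Fix $\varepsilon\in(0,1)$, and let

$$\theta=\frac{\varepsilon}{12},\quad B=\lceil\theta^{-3}\rceil,\quad K=\lceil\gamma^{-0.6}\rceil,\quad q=\gamma^{0.7},\quad J=B\lceil\gamma^{-0.8}\rceil,\quad \mu=\gamma^{0.85}.$$

*Round* $\ell$ consists of the periods $t$ with $(\ell-1)/J\le1-\delta^{t-1}<\ell/J$. A *season* consists of $J/B$ consecutive rounds. The contract covers the first $B-1$ seasons $I_1,\ldots,I_{B-1}$. Let $H$ be its last period. After period $H$, nobody works and the default action is taken.

Add $2K$ *dummy* candidates who never work. At any time, one candidate is the *incumbent*. The first incumbent is a dummy. There is also a secret *shortlist*, which is initially empty.

Up to period $H$, every real candidate may work, and reports are elements of $A$. The *recommendation* $a_{jt}$ is the report of $j$ if he works, and $a^0$ otherwise. His *score* on a set of periods $I$ is

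$$X_j(I):=\sum_{t\in I}d_t\,[u(a_{jt},s_t)-\overline we_{jt}].$$

His *gross score* omits the cost term. The index $0$ refers to whoever is the incumbent in each period.

**Rule 1 (trials).** At the start of each round, the decision maker announces the incumbent. She also privately *calls* each candidate with probability $q$, independently of everything else. At the end of the round, she considers the called candidates who were shortlisted before it began and whose score in it exceeds the incumbent's by more than $\mu$. If there are any, the one with the lowest number becomes the incumbent.

**Rule 2 (shortlist).** A candidate's *entry* is his sequence of work decisions and recommendations, modified so that he counts as not working in rounds in which he is called. At the end of season $k$, candidates are ranked by the scores of their entries on $I_k$, with ties broken by number. The decision maker draws $K_k$ uniformly from $\{K+1,\ldots,2K\}$ and adds the top $K_k$ candidates to the shortlist. Let $Z_k$ be the average of the $K$ highest entry scores on $I_k$.

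**Rule 3 (actions).** There are $n:=N+3K$ *sources*: the $N+2K$ entries, and $K$ copies of the recommendations $a_{0t}$. Let $Y_{jt}$ be the gross score of source $j$ in the current season before period $t$, and let $\Lambda:=\sqrt{(\ln n)/\gamma}$. Set

$$\nu_{jt}:=\min\{1/K,\ c_te^{\Lambda Y_{jt}}\},\tag{4.1}$$

where $c_t$ makes these numbers sum to one. With probability $1-\theta$, she follows a source drawn from $\nu_t$. With probability $\theta$, she takes a uniformly random action.

**Rule 4 (payment).** Let

$$V:=\sum_k\max\{X_0(I_k),Z_k\},\qquad b_k:=\overline w\sum_{t\in I_k}d_te_{0t}.$$

The only payment is made in period $H$, to the last incumbent, if he is not a dummy. Its present value is the prize $\theta V$ plus, for each season $k$ throughout which he held office, the reimbursement

$$w_k:=\min\{b_k,\ (X_0(I_k)+b_k-Z_k)^+\}.$$

**Rule 5 (stop loss).** Let $\Gamma_t:=\sum_{m\le t}d_mu(a_m,s_m)$. If $\Gamma_t<-\varepsilon/2$ for some $t\le H$, the contract ends at once with no payment, and the default action is taken forever. Otherwise, the present value of the payment is capped at $\Gamma_H+\varepsilon$.

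**Proposition 1.** *For every $\varepsilon\in(0,1)$, there is a $\rho>0$, depending only on $\varepsilon$ and $|A|$, with the following property. If $(1-\delta)\ln(2N)\le\rho$, then the limited-liability contract given by Rules 1–5 is $\varepsilon$ first best. More precisely, it is $\varepsilon$-safe, and in every situation, for every $\lambda\ge0$ and every $\lambda$ incentive compatible strategy,*

$$EU\ge U^*(P)-11\theta-\lambda/\theta.\tag{4.2}$$

The proof is in the appendix. To see the idea, say that the informed candidate is *honest* in a period if he works exactly when $g_t>0$ and then recommends an action that is optimal under $p_t$. Honesty maximizes his expected score. An honest incumbent is therefore very unlikely to be replaced, and he recovers nearly all his costs.

Before he takes office, there are two kinds of season. If $K$ other entries are on average nearly as good as honest ones, he is not needed, because Rule 3 extracts their value. Otherwise, an honest entry puts him on the shortlist. He can find a season of the second kind by competing in a small random fraction of seasons, at a cost that is small relative to the prize.

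The shortlist reduces the field from exponentially many candidates to at most $2KB$. Trials can then be short and frequent without being won by luck. Once he is shortlisted, either the incumbent performs well or he can soon take over.

It remains to prevent his rivals from reacting. Because of the cap in (4.1), he changes the distribution of each action by $O(1/K)$. Over $O(1/\gamma)$ periods, this is statistically undetectable when $K\gg\gamma^{-1/2}$. Trials among the shortlisted, in turn, require $K\ll\gamma^{-1}$. Our choice of $K$ lies between these bounds. The random number $K_k$ conceals that he has displaced someone from the shortlist. Thus, the rivals first notice him when he takes office, and by then they cannot outperform him.

**Remark 1.** We do not claim that he wants to be honest at all times. He may, for example, gamble in trials. The proof shows that any strategy that leaves the decision maker with a substantial loss can be improved by inserting occasional spells of honesty. We have not tried to optimize the dependence of $\rho$ on $\varepsilon$.

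### 4.1. A comparison with the literature on multiple experts

For $N=1$ and finite decision problems, Proposition 1 gives the conclusion of Olszewski and Pęski's result on reversible contracts, using lotteries in place of their menus. Chassang (2013) also constructs limited-liability contracts that perform well for arbitrary processes. His focus is on approximating the incentives of linear contracts, whereas ours is on the size of the pool.

Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008) show that comparing forecasters is effective when one of them is informed. Their tests take all forecasts as given, as do the logarithmic regret bounds surveyed by Cesa-Bianchi and Lugosi (2006). Freeman et al. (2020) and Frongillo et al. (2021) allow forecasters to misreport in order to be selected, and the latter select a nearly best forecaster with a number of observations logarithmic in $N$. In these papers, forecasting is costless, so the informed expert has no reason to stay out.

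When access to forecasts is limited, the known worst-case bounds are polynomial in $N$. Seldin et al. (2014) show that with one forecast observed per period, average regret over $T$ periods is of order $\sqrt{N/T}$, up to logarithmic factors. Amin et al. (2015) study a budget for forecasts, and van der Hoeven et al. (2023) study payments made before the advice is seen. Proposition 1 escapes this dependence on $N$ by making payment depend on performance. Only a candidate who expects to do well then needs to find participation worthwhile.

That contestants may work at their own risk for a prize is familiar from research tournaments (Taylor (1995)). There, the sponsor benefits from restricting entry. Here she cannot do so, since she would probably exclude the only informed candidate.

### 4.2. Application fees

A very small departure from limited liability removes the restriction on $N$. Suppose that, before period 1, candidates decide simultaneously and privately whether to apply, and that each applicant pays a fee with present value $\phi$.

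**Corollary 1.** *For every $\varepsilon\in(0,1)$, there are $\rho>0$ and $\overline\delta<1$ such that, for each $\delta>\overline\delta$, a single contract is $\varepsilon$ first best for all finite $N$. It charges an application fee $\phi\le4e^{-\rho/(1-\delta)}$, and all its other payments are nonnegative.*

The fee need not deter anyone. If the applicants are too numerous for Proposition 1, their fees alone exceed the first-best payoff.

## 5. Limits of contracting

The negative results require a decision problem in which forecasts matter.

**Assumption 1.** There is a $\pi\in\Delta S$ such that $E^\pi u(a,s)\le0$ for all $a$, and $\max_au(a,s)>\overline w$ for all $s$ with $\pi(s)>0$.

For example, the assumption holds if the decision maker can abstain or bet on either of two states, a correct bet earns more than $\overline w$, and an incorrect bet loses at least as much as a correct one earns.

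Let $P_\pi$ be the process in which states are drawn independently from $\pi$, the forecast $p_t$ is the point mass on $s_t$, and the preview is constant. Under $P_\pi$, an informed candidate learns the coming state only by working. Let $\Delta:=U^*(P_\pi)\in(0,1]$, and let $\underline\pi$ be the smallest positive probability in $\pi$.

Say that a contract *can be held to* $x$ if $EU\le x$ in some situation with process $P_\pi$, for some exactly optimal strategy of the informed candidate. Such a contract is not $\varepsilon$ first best for any $\varepsilon<\Delta-x$.

**Proposition 2.** *Under Assumption 1, every limited-liability contract can be held to*

$$\delta^m\Delta+N^{-1/4},\qquad\text{where } m=\left\lfloor\frac{\ln N}{2\ln|S|}\right\rfloor.$$

For about $m$ periods, many pretenders have guessed every state correctly, and the informed candidate cannot be told apart from them. If $\delta\to1$ and $(1-\delta)\ln N$ stays away from zero, then $N\to\infty$ and $\delta^m$ stays away from one. Propositions 1 and 2 therefore give the exact threshold.

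**Corollary 2.** *Suppose that Assumption 1 holds. Along a sequence of pairs $(\delta,N)$ with $\delta\to1$, there are $\varepsilon$ first best limited-liability contracts with $\varepsilon\to0$ if and only if $(1-\delta)\ln N\to0$.*

A contract *guarantees the wage* $\underline w>0$ if $w_{jt}\ge\underline w$ whenever $e_{jt}=1$. This class includes every scheme that buys forecasts at a fixed price and feeds them to a test or a learning algorithm. It also includes contracts that pay $\overline w$ plus a small share of the surplus, as in Olszewski and Pęski (2011).

**Proposition 3.** *Under Assumption 1, every $\varepsilon$-safe limited-liability contract that guarantees the wage $\underline w$ can be held to*

$$\frac{\varepsilon}{\underline w\,(1-\delta)N}.$$

Thus, if $N$ is much larger than $1/(1-\delta)$ while $\ln N$ is much smaller, safe contracts with a guaranteed wage can be held to almost none of the surplus. The contract of Section 4 secures almost all of it.

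Finally, the secrecy in our construction cannot be dropped.

**Proposition 4.** *Suppose that Assumption 1 holds, and that rivals observe at the end of each period whether the informed candidate worked. Then every $\varepsilon$-safe limited-liability contract with $\varepsilon\le1$ can be held to*

$$\frac{5}{\underline\pi\,\overline w\,(1-\delta)\sqrt N}.$$

Here the rivals have access to the true forecasts but use them only after seeing the informed candidate work. Those who started in the same period as he did, and guessed its state correctly, imitate him from then on. His expected share of any prize is then too small to cover even one period of work. We do not know whether the exponent of $N$ in Proposition 4 is the best possible.

## 6. Appendix

### 6.1. Proof of Proposition 1

Fix $\varepsilon$, and hence $\theta$ and $B$. The symbol $o(1)$ denotes a quantity that tends to zero as $\gamma\ln(2N)\to0$, uniformly over situations and strategies. In this limit $\gamma\to0$, $n\to\infty$, and

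$$\gamma\ln n,\qquad \gamma J,\qquad \mu J,\qquad Kq,\qquad \frac1{qJ},\qquad \frac1{\gamma K^2}\qquad\text{are all }o(1).\tag{6.1}$$

We may therefore assume that each round is nonempty and has weight at most $2/J$, and that each season has weight at most $2/B$. Also, $\delta^H\le1/B$ and $H\le1+(\ln B)/\gamma$.

Write $G(I):=\sum_{t\in I}d_tg_t$ and $G:=\sum_kG(I_k)$. Then $G\in[0,1]$, its distribution does not depend on anyone's behavior, and

$$EG\ge U^*(P)-1/B.\tag{6.2}$$

Because of the dummies, $Z_k\ge0$, and so $V\in[0,1]$.

Rule 5 makes the contract $\varepsilon$-safe once $\gamma\le\varepsilon/2$. We analyze the contract without Rule 5, and justify this in Step 1. We need two lemmas. The first records known properties of capped exponential weights (see Hsu, Roth, and Ullman (2013)).

**Lemma 1.** *For $Y\in\mathbb R^n$, let $\nu(Y)$ be given by (4.1).*

*(a) For any $v_1,\ldots,v_T\in\mathbb R^n$ and any set $Q$ of $K$ coordinates,*

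$$\sum_t\nu\Big(\sum_{m<t}v_m\Big)\cdot v_t\ \ge\ \frac1K\sum_{j\in Q}\sum_tv_{jt}-\frac{\ln n}{\Lambda}-\frac\Lambda2\sum_t\|v_t\|_\infty^2.$$

*(b) Deleting one coordinate and recomputing the weights changes $\nu(Y)$ by at most $2/K$ in the $\ell_1$ norm.*

*Proof.* By the Kuhn–Tucker conditions, $\nu=\nu(Y)$ maximizes $f(\nu'):=\nu'\cdot Y-\Lambda^{-1}\sum_j\nu'_j\ln\nu'_j$ over probability vectors with coordinates at most $1/K$. Let $\Phi(Y)$ be the maximum. For any feasible $\nu'$, first-order optimality and Pinsker's inequality give

$$f(\nu')\le\Phi(Y)-\frac{\mathrm{KL}(\nu'\|\nu)}{\Lambda}\le\Phi(Y)-\frac{\|\nu'-\nu\|_1^2}{2\Lambda}.$$

Since $\nu'\cdot v\le\nu\cdot v+\|\nu'-\nu\|_1\|v\|_\infty$, we obtain $\Phi(Y+v)\le\Phi(Y)+\nu\cdot v+\Lambda\|v\|_\infty^2/2$. Sum this over $t$. Part (a) follows because $\Phi(0)=(\ln n)/\Lambda$ and the uniform distribution on $Q$ is feasible.

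For (b), deletion raises the normalizing constant, so no remaining weight falls. Their total increase equals the deleted weight, which is at most $1/K$. ■

The *compensator* of a score is obtained by replacing each $u(a_{jt},s_t)$ with $E^{p_t}u(a_{jt},s)$. Its term for period $t$ is at most $d_tg_t$, with equality under honesty. Let $\alpha_t$ be the distribution from which $a_t$ is drawn, and let $r:=(\gamma\ln n)^{1/4}=o(1)$.

**Lemma 2.** *With probability $1-o(1)$, the following hold simultaneously.*

*(i) In every season, the score of every entry is within $r$ of its compensator.*

*(ii) In every round, the scores of $i$ and of all previously shortlisted candidates are within $\mu/2$ of their compensators.*

*(iii) For every $t\le H$, $\Gamma_t$ is within $r$ of $\sum_{m\le t}d_m\sum_a\alpha_m(a)u(a,s_m)$.*

*Proof.* Each discrepancy is a sum of martingale differences whose term for period $t$ lies in an interval of length $2d_t$. By the maximal Azuma–Hoeffding inequality, the probability that its partial sums over a set $I$ ever exceed $x$ in absolute value is at most $2\exp(-x^2/(2\gamma d(I)))$. Hence (i) or (iii) fails with probability at most

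$$2nB\exp\Big(-\frac{\ln n}{2\sqrt{\gamma\ln n}}\Big)=o(1).$$

For (ii), condition on the history before the round, which determines the shortlist. The failure probability is $O(JKB)\exp(-\mu^2J/(16\gamma))$. This is $o(1)$ because $\mu^2J/\gamma\ge\gamma^{-0.1}$. ■

Call the event in Lemma 2 *typical*.

**Step 1: the decision maker obtains almost $V$.** Apply Lemma 1(a) to season $k$, with $v_{jt}$ equal to $d_t$ times the utility of the recommendation of source $j$. The error terms sum to at most $\frac32\sqrt{\gamma\ln n}$. Take $Q$ to be either the copies of the incumbent or the $K$ best entries. Gross scores are at least as large as scores, and the uniformly random actions cost at most $2\theta$ in total. Thus, on the typical event,

$$\Gamma_H\ge\sum_k\max\{X_0(I_k)+b_k,\ Z_k\}-2\theta-o(1).$$

The two bounds that define $w_k$ imply

$$\max\{X_0(I_k)+b_k,\ Z_k\}-w_k\ge\max\{X_0(I_k),\ Z_k\}.$$

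Hence $U\ge(1-\theta)V-2\theta-o(1)$ on that event. As payoffs are bounded by $3$ in absolute value,

$$EU\ge EV-3\theta-o(1).\tag{6.3}$$

Taking $Q$ to consist of dummies shows in the same way that $\Gamma_t\ge-2\theta-o(1)$ for all $t\le H$. Since $2\theta<\varepsilon/2$, neither clause of Rule 5 binds on the typical event. Removing Rule 5 therefore changes every expected payoff by $o(1)$, under all strategies. From now on it is removed, and $\sigma$ is a strategy of $i$ that is $\lambda+o(1)$ incentive compatible.

**Step 2: the informed candidate is hidden until he takes office.** Let $\tau$ be the period at the end of which Rule 1 first selects $i$, with $\tau=\infty$ if it never does. Define a *shadow game* by three changes.

(a) The entry of $i$ is deleted from the sources in Rule 3.

(b) In Rule 2, the top $K_k$ candidates other than $i$ are shortlisted. In addition, $i$ is shortlisted if fewer than $K_k$ others rank above him.

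(c) The incumbent is chosen as if $i$ did not exist. We still let $\tau$ be the first time at which Rule 1, applied to all candidates, would select $i$.

Lemma 2 holds in the shadow game, with the same proof. In either game, the *record* consists of $\tau$ and everything that happens through period $\min\{\tau,H\}$, except for the numbers $K_k$, the appointment made at $\tau$, and the payment.

**Lemma 3.** *For every strategy of $i$, the distributions of the record in the two games differ by $o(1)$ in total variation.*

*Proof.* Change (c) does not affect the record. Make change (a) first. After the same history, the action distributions $\alpha_t$ and $\tilde\alpha_t$ satisfy $\|\alpha_t-\tilde\alpha_t\|_1\le2/K$, by Lemma 1(b). Also, $\tilde\alpha_t(a)\ge\theta/|A|$. Therefore,

$$\mathrm{KL}(\alpha_t\|\tilde\alpha_t)\le\sum_a\frac{(\alpha_t(a)-\tilde\alpha_t(a))^2}{\tilde\alpha_t(a)}\le\frac{4|A|}{\theta K^2}.$$

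All other conditional distributions coincide. By the chain rule, the relative entropy between the records is at most $4|A|H/(\theta K^2)$, which is $o(1)$ by (6.1). Pinsker's inequality bounds the total variation distance.

Now make change (b). Given the ranking in a season, the update of the shortlist is determined by whether $i$ is selected and by how many others are selected. If $i$ ranks below position $2K$, the two rules agree. Otherwise, let $h$ be the larger of his position and $K+1$. The rules agree when $K_k<h$. When $K_k\ge h$, both select $i$. The number of others then ranges over $h-1,\ldots,2K-1$ under the original rule and over $h,\ldots,2K$ under the new one, each value having probability $1/K$. The two updates thus differ by $1/K$ in total variation. Coupling them season by season adds at most $B/K=o(1)$. ■

In the shadow game, let $\omega$ list nature's draws, the actions, the incumbents, the numbers $K_k$, and the calls, behavior, and shortlist status of all candidates other than $i$. These variables are generated without reference to $i$. Hence $\omega$ is independent of his calls and his private randomization. We can run two of his strategies with the same $\omega$ and the same calls. Write $\tilde E$ for expectation on this common space.

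**Step 3: a deviation.** Let $\zeta:=\theta^2$. Under the strategy $\sigma'$, candidate $i$ privately *marks* each season and each round, independently with probability $\zeta$. Until he takes office, he is honest in marked seasons, and in marked rounds in which he is called. In other periods he does what $\sigma$ would prescribe had he followed it throughout and seen the same previews, forecasts, states, actions, and messages. He can compute this because he learns all past forecasts. After taking office, he is always honest.

Let $Z_k^-$ be the average of the $K$ highest entry scores on $I_k$ among candidates other than $i$. Put $V_k^-:=\max\{X_0(I_k),Z_k^-\}\ge0$ and $V^-:=\sum_kV_k^-$. Then $V^-\le V$. Define

$$C:=\overline w\sum_{t\le\min\{\tau,H\}}d_te_{it},\qquad D:=\sum_{k:\ I_k\text{ ends by }\tau}\big(G(I_k)-V_k^-\big)^+.$$

These are his cost and the surplus lost before he takes office. Both are functions of the record, with values in $[0,1]$. In the shadow game, write $\tau,C$ for the variables under $\sigma$, and $\tau',C',D'$ for those under $\sigma'$.

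**Lemma 4.** *In the shadow game,*

*(a) $\mathrm{Prob}(\tau'>\tau)\le3\zeta$;*

*(b) $\tilde EC'\le\tilde EC+4\zeta+o(1)$;*

*(c) $\tilde ED'\le1/B+2/(\zeta B)+o(1)$.*

*Proof.* (a) Condition on $\omega$, the calls of $i$, and the randomization used by $\sigma$. Suppose that $\tau<\infty$. Under $\sigma$, some season $I$ puts him on the shortlist, and he is selected after a later round $R$ that ends at $\tau$. With probability at least $1-3\zeta$, none of $I$, $R$, and the season containing $R$ is marked. Then $\sigma'$ produces the same entry on $I$, because rounds in which he is called do not count in entries. It also produces the same behavior in $R$. Hence $\tau'\le\tau$.

(b) If $\tau'\le\tau$, then $C'-C$ is at most the weight of the marked seasons plus the weight of the rounds in which he is called. This has expectation at most $\zeta+q$. Otherwise, $C'-C\le1$. Now use (a).

(c) Call season $k$ *weak* if $Z_k^-<G(I_k)-B^{-2}$. This depends only on $\omega$. Let $\kappa$ be the first season that is weak and marked, with $\kappa=\infty$ if there is none.

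Consider first the seasons $k\le\kappa$. Those that are not weak contribute at most $1/B$ to $D'$ in total. The expected number of weak ones is at most $1/\zeta$, and each contributes at most $2/B$.

It remains to show that later seasons contribute $o(1)$. With probability $1-o(1)$, the typical event occurs and the rounds in which $i$ is called have total weight at most $\sqrt q$. Since $D'\le1$, it suffices to bound $D'$ on this event. If $\kappa<\infty$, his entry score on $I_\kappa$ is then at least $G(I_\kappa)-\sqrt q-r$. For small $\rho$, this exceeds $Z_\kappa^-$, and hence the $K$-th highest entry score of the others. So he is shortlisted at the end of season $\kappa$.

For $k>\kappa$, use the bound

$$\big(G(I_k)-V_k^-\big)^+\le\sum_{R\subset I_k}\big(G(R)-X_0(R)\big)^+,$$

where $R$ ranges over rounds. Each term is at most $3d(R)\le6/J$. Call a round *open* if $X_0(R)<G(R)-2\mu$ and no shortlisted candidate other than $i$ is called in it. This also depends only on $\omega$. In any round, some other shortlisted candidate is called with probability at most $2KBq$. The rounds that are not open therefore contribute at most $2\mu J+6KBq$ in expectation.

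Given $\omega$ and the marks of the seasons, each open round after season $\kappa$ is one in which $i$ is called, and which he has marked, independently with probability $q\zeta$. In the first such round $R$, his score is at least $G(R)-\mu/2>X_0(R)+\mu$, and he has no competitor. Thus $\tau'$ is no later than the end of $R$. The expected number of open rounds after season $\kappa$, counted through $R$ or through $H$ if there is no such round, is at most $1/(q\zeta)$. They contribute at most $6/(q\zeta J)$. By (6.1), all these terms are $o(1)$. ■

**Step 4: the payoff from the deviation.** Return to the actual game, and let $E'$ denote expectation under $\sigma'$. Suppose that the typical event occurs and $\tau<\infty$. In each round $R$ after $\tau$, the score of $i$ is at least $G(R)-\mu/2$. The score of every shortlisted candidate is at most $G(R)+\mu/2$. Hence $i$ is never replaced, whatever his rivals do.

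For each season $k$ that begins after $\tau$, we then have $X_0(I_k)\ge G(I_k)-\mu J/2$ and $Z_k\le G(I_k)+r$. It follows that $w_k\ge b_k-o(1)$. At most one season neither ends by $\tau$ nor begins after it. Consequently, his unreimbursed cost after $\tau$ is at most $2/B+o(1)$, and $V\ge G-D-2/B-o(1)$.

If $\tau=\infty$, his payoff is $-C$. Combining the two cases,

$$E'W\ge\theta\big(EG-E'[G;\tau=\infty]-E'[D;\tau<\infty]\big)-E'C-\frac4B-o(1).$$

Each $E'$ term on the right is the expectation of a function of the record with values in $[0,1]$. By Lemma 3,

$$E'W\ge\theta\big(EG-\tilde E[G;\tau'=\infty]-\tilde E[D';\tau'<\infty]\big)-\tilde EC'-\frac4B-o(1).\tag{6.4}$$

**Step 5: incentive compatibility.** Under $\sigma$, he is paid only if $\tau<\infty$, and his reimbursement never exceeds his cost after $\tau$. Applying Lemma 3 to $C$ gives

$$EW\le\theta E[V;\tau<\infty]-\tilde EC+o(1).$$

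Since $EW\ge E'W-\lambda-o(1)$, inequality (6.4) and Lemma 4(b) imply

$$E[V;\tau<\infty]\ge EG-\tilde E[G;\tau'=\infty]-\tilde E[D';\tau'<\infty]-\frac{4\zeta+4/B+\lambda}{\theta}-o(1).\tag{6.5}$$

On the complementary event, use $V\ge V^-$, Lemma 3, and Lemma 4(a). In the shadow game, $V^-$ depends only on $\omega$. Thus,

$$\begin{aligned}E[V;\tau=\infty]&\ge\tilde E[V^-;\tau=\infty]-o(1)\\&\ge\tilde E[V^-;\tau'=\infty]-3\zeta-o(1)\\&\ge\tilde E[G-D';\tau'=\infty]-3\zeta-o(1).\end{aligned}\tag{6.6}$$

Adding (6.5) and (6.6) yields

$$EV\ge EG-\tilde ED'-3\zeta-\frac{4\zeta+4/B+\lambda}{\theta}-o(1).$$

Finally, apply Lemma 4(c), (6.2), and (6.3), with $\zeta=\theta^2$ and $1/B\le\theta^3$:

$$U^*(P)-EU\le9\theta+7\theta^2+2\theta^3+\frac\lambda\theta+o(1)\le10\theta+\frac\lambda\theta+o(1).$$

Choose $\rho$ so that the last term is at most $\theta$. This proves (4.2). Taking $\lambda=\theta^2$ shows that the contract is $\varepsilon$ first best. ■

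### 6.2. Proof of Corollary 1

Apply Proposition 1 with $\varepsilon/2$ in place of $\varepsilon$, so that $\theta=\varepsilon/24$. Let $\overline N:=\lfloor e^{\rho/\gamma}/2\rfloor$ and $\phi:=1/\overline N$. For $\delta$ close to one, $\phi\le\min\{4e^{-\rho/\gamma},\theta^2\}$.

If more than $\overline N$ candidates apply, the decision maker keeps the fees and takes the default action forever. Otherwise, she keeps the fees and runs the contract of Proposition 1 with $\overline N$ places. She assigns the applicants to places uniformly at random and tells each his own place. Empty places are filled by candidates who never work and forfeit any payment. This contract is $\varepsilon/2$-safe.

Let $\sigma$ be $\theta^2$ incentive compatible. Let $\sigma^*$ agree with $\sigma$, except that it applies and never works whenever $\sigma$ does not apply. Then $\sigma^*$ is $\theta^2+\phi$ incentive compatible.

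Let $F$ be the event that fewer than $\overline N$ rivals apply. It is independent of nature's draws. Outside $F$, the fees total at least one, so $U\ge U^*(P)-\varepsilon/2$. On $F$, play has the same distribution under $\sigma$ and $\sigma^*$, and her payoff under $\sigma$ is lower by at most $\phi$.

Under $\sigma^*$, conditional on $F$ and on his place $j$, the informed candidate faces a situation covered by Proposition 1. Let $\lambda_j$ be the supremum of his gains from deviating in that situation. Since he observes $F$ and $j$, we have $\sum_j\mathrm{Prob}(F,j)\lambda_j\le\theta^2+\phi$. Averaging (4.2) gives

$$EU\ge U^*(P)-\frac\varepsilon2-\frac{\theta^2+\phi}{\theta}-\phi\ge U^*(P)-\varepsilon.\qquad■$$

### 6.3. Proof of Proposition 2

Fix a contract. Under $P_\pi$, an informed candidate who works receives a signal equal to the coming state. A *plan* is a pure strategy of such a candidate, specified also at histories at which past signals proved wrong. The set of plans is a countable product of finite sets, and so it is compact and metrizable.

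Draw signals $z_{jt}$ independently from $\pi$. Each candidate $j$ follows a plan and receives $z_{jt}$ whenever he works in period $t$. In *world $i$*, for $i=1,\ldots,N$, the state is $s_t=z_{it}$. In *world $0$*, the states are drawn from $\pi$ independently of all signals. Write $E_i$ for expectation in world $i$. For $i\ge1$, world $i$ is a situation with process $P_\pi$ in which $i$ is informed and his rivals generate their signals themselves.

Consider the auxiliary game in which each candidate $j$ chooses a plan and receives his expected payoff in world $j$. Payoffs are continuous in the plans, because payments are bounded and discounted. A game with finitely many players, compact metric strategy sets, and continuous payoffs has a mixed equilibrium (Glicksberg (1952)). Fix one. For each $i$, the strategy of $i$ is then exactly optimal in world $i$.

He can secure zero by never working, so his expected payments cover his expected cost. All other payments are nonnegative. Hence

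$$E_iU\le\sum_td_tE_i[u(a_t,s_t)-\overline we_{it}].\tag{6.7}$$

The decision $e_{it}$ is independent of $s_t$. Conditional on $e_{it}=0$, so is $a_t$. By Assumption 1,

$$E_i[u(a_t,s_t)-\overline we_{it}]\le\Delta\,\mathrm{Prob}_i(e_{it}=1).\tag{6.8}$$

The periods after $m$ therefore contribute at most $\delta^m\Delta$ to (6.7).

On the first $m$ periods, world $i$ has density

$$L_i:=\prod_{t\le m}\frac{\mathbf 1\{z_{it}=s_t\}}{\pi(s_t)}$$

with respect to world $0$. In world $0$, conditional on the states, the $L_i$ are independent with mean one. Moreover, $E_0L_i^2\le|S|^m\le\sqrt N$. Their average $\overline L$ thus has variance at most $N^{-1/2}$. Since $E_0u(a_t,s_t)\le0$, for each $t\le m$ we have

$$\frac1N\sum_iE_iu(a_t,s_t)=E_0[\overline L\,u(a_t,s_t)]\le E_0|\overline L-1|\le N^{-1/4}.$$

Averaging (6.7) over $i$ shows that $E_iU\le\delta^m\Delta+N^{-1/4}$ for some $i$. ■

### 6.4. Proof of Proposition 3

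Use the worlds and the equilibrium of Section 6.3. Let $T_j$ be the first period in which $j$ works, with $\delta^\infty=0$. By (6.7) and (6.8),

$$E_iU\le\sum_td_t\,\mathrm{Prob}_i(T_i\le t)=E_i\delta^{T_i-1}.$$

Until $i$ works, his signals affect play only through the states. Hence $T_i$ has the same distribution in worlds $i$ and $0$.

In world $0$, expected utility from actions is at most zero. Safety then bounds the expected present value of all payments by $\varepsilon$. Each candidate is paid at least $\underline w$ when he first works, so

$$\underline w\,\gamma\sum_jE_0\delta^{T_j-1}\le\varepsilon.$$

It follows that $E_iU\le\varepsilon/(\underline w\gamma N)$ for some $i$. ■

### 6.5. Proof of Proposition 4

Modify world $i$ as follows. Each rival $j$ follows his plan through period $\min\{T_j,T_i\}$, using the independent signal $z_{jt}$ if he works. If $T_j=T_i$ and that signal was correct, he continues to follow his plan, now with the true states as his signals. Otherwise, he never works again and sends a fixed report. This behavior is feasible because rivals observe forecasts and, at the end of each period, the work decision of $i$. As in Section 6.3, choose mixed plans such that the strategy of each $i$ is optimal in world $i$.

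Let $Q_t$ be the distribution of play when the states are independent of all $z_{jt}$ and all $N$ candidates behave like these rivals, with $t$ in place of $T_i$. Let $F_t:=\{j:T_j=t,\ z_{jt}=s_t\}$, and let $\Pi_i$ be the present value of the payments to $i$. We claim that

$$E_i[\Pi_i;T_i=t]=E_{Q_t}\Big[\Pi_i\,\frac{\mathbf 1\{i\in F_t\}}{\pi(s_t)}\Big].$$

Indeed, on the event $T_i=t$, the two distributions agree through the work decisions of period $t$. The factor $\mathbf 1\{z_{it}=s_t\}/\pi(s_t)$ turns an independent signal into a correct one. After period $t$, every candidate behaves in the same way under both distributions.

Safety implies $\sum_i\Pi_i\le1+\varepsilon\le2$ on every path. Hence, for any integer $m\ge1$,

$$\sum_iE_i[\Pi_i;T_i\le m]\le2m/\underline\pi.\tag{6.9}$$

Candidate $i$ could follow his plan, except that he never works if it calls for starting by period $m$. This leaves his payoff unchanged on $\{T_i>m\}$ and makes it nonnegative on $\{T_i\le m\}$. Optimality therefore requires

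$$E_i[\Pi_i;T_i\le m]\ge\overline w\gamma\,E_i[\delta^{T_i-1};T_i\le m].\tag{6.10}$$

Before period $T_i$, actions are independent of current states and have nonpositive expected utility. Thus $E_iU\le E_i\delta^{T_i-1}$. By (6.9) and (6.10), for some $i$,

$$E_iU\le\delta^m+\frac{2m}{\underline\pi\,\overline w\,\gamma N}.$$

Take $m=\lceil\sqrt N\rceil\le2\sqrt N$. Since $\delta^m\le e^{-\gamma\sqrt N}\le1/(\gamma\sqrt N)$, the right-hand side is at most $5/(\underline\pi\,\overline w\,\gamma\sqrt N)$. ■
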